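\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Alg}{Algorithm}
\newtheorem{Rem}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of Generalized Throughput Optimality for Enhanced VIP Algorithms in Named Data Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The enhanced Virtual Interest Packet (VIP) algorithms of Cui, Lai, Yeh and Liu control forwarding and caching in a named data network through VIP counts with a count-dependent bias. Their main theorem bounds the average backlog for bounded i.i.d.\ arrivals whose rate lies inside the stability region by a margin that covers the bias. The existing proof rests on a separate characterization of that region and on a stationary randomized policy built from it. In this paper, we prove the theorem, with the same hypotheses and constants, without either ingredient. We freeze the current VIP counts and use them to weight the conservation law of an arbitrary stable network. This gives the inequality needed for negative drift, and the only outside result used is the strong law of large numbers. The same inequality yields the utility-delay tradeoff under congestion control, once a factor of two in the control rule is corrected and provided that the transport buffers and admission limits can accommodate one slot of arrivals.
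\end{abstract}

\section{Introduction}

In Named Data Networking, a request can be answered by any node that holds the requested object, so forwarding and caching jointly determine how much demand a network can serve. The VIP framework of Yeh et al.~\cite{VIP} treats both as the control of a network of virtual queues. Cui, Lai, Yeh and Liu~\cite{EVIP} add a bias to the control weights, following~\cite{EBP}, so that decisions can reflect congestion more than one hop away. Their main result \cite[Theorem~1]{EVIP} is an explicit bound on the average backlog. It holds for bounded i.i.d.\ arrivals when the bias is small relative to the spare capacity.

The proof in~\cite{EVIP}, which is the only one we know, has two layers. First, it imports the proof of \cite[Theorem~1]{VIP}. That theorem describes the stability region by long-run link flows and by one time-sharing variable for each possible content of each cache, and its proof supplies a stationary randomized policy with prescribed mean service rates. Second, the proof compares the enhanced algorithm with that policy inside a conditional Lyapunov drift, using three separate estimates of the bias.

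In the following, we remove the first layer and reduce the second to one deterministic estimate. The observation is that the drift in state $\bs v$ depends on the service only through its inner product with $\bs v$. There is thus no need for a policy that serves all queues fast enough at once. We show that no action removes $\bs v$-weighted backlog faster than the action of the algorithm, up to an error due to the bias. A stable network cannot receive $\bs v$-weighted backlog faster than it can remove it. These two facts give the required inequality directly from the definition of the stability region. No limiting flows, time sharing, convexity of the region or separation theorem are needed. The whole proof is in Appendix~A. Appendix~B applies the same inequality to congestion control, with the two amendments to \cite[Theorem~2]{EVIP} explained in Section~\ref{sec:cc}.

The tools that we use have a long history. In~\cite{TE}, Tassiulas and Ephremides introduce backpressure and its analysis by quadratic drift. We keep this outline, as well as the drift-plus-penalty argument of~\cite{GNT} for congestion control. In~\cite{EBP,EVIP}, the bias is charged against the capacity margin. In \cite[Theorem~1]{Neely}, Neely likewise allows a max-weight error proportional to the backlog, assuming that a randomized comparison policy exists. Applying the law of large numbers to a weighted backlog is the textbook way to prove instability outside a capacity region~\cite{SY}. There the weights come from a separating hyperplane, whereas here they are the state of the algorithm. Inner-product arguments for the rate stability of max-weight rules appear in~\cite{AB,RBM}, and their relation to Blackwell approachability is described in~\cite{WX}. Finally, shifted quadratic Lyapunov functions are used, for a different purpose, in~\cite{HN}. Our contribution is to arrange these ideas so that the theorem of~\cite{EVIP} no longer depends on the structure of the stability region.

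\section{Network Model}

The model is that of~\cite{EVIP,VIP}. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N\ge2$ nodes, in which every link has a reverse link. Link $(a,b)$ has capacity $C_{ab}>0$, which may differ from $C_{ba}$. There is a set $\mathcal K$ of $K$ objects, each of size $D$. Object $k$ has a source $src(k)$, and requests for it may use a set $\mathcal L^k\subseteq\mathcal L$ of $L^k$ links. Node $n$ has a cache of size $L_n$, which can answer up to $r_n$ requests per slot for each object that it holds. Put $C_{\max}\triangleq\max_{(a,b)}C_{ab}/D$ and $r_{\max}\triangleq\max_n r_n$.

Vectors of counts and rates are indexed by $(n,k)\in\mathcal N\times\mathcal K$, and $\preceq$, $\prec$ are componentwise. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $|\bs v|\triangleq\sum_{n,k}|v_n^k|$, and $x^+\triangleq\max\{x,0\}$.

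\section{VIP Framework}

In slot $t=1,2,\ldots$, node $n$ receives $A_n^k(t)$ new VIPs for object $k$. The arrival processes are mutually independent and i.i.d.\ over time, with mean $\bs\lambda$ and $\bs0\preceq\bs A(t)\preceq\bs A_{\max}=(A^k_{n,\max})$. The vector $\bs V(t)$ records the VIP counts at the start of slot $t$, with $\bs V(1)=\bs0$. A source absorbs the VIPs for its object at once. Accordingly, a \emph{state} is a vector $\bs v\succeq\bs0$ with $v^k_{src(k)}=0$ for all $k$.

An \emph{action} $u=(\bs\mu,\bs s)$ consists of link allocations $\mu_{ab}^k\ge0$ and caching decisions $s_n^k\in\{0,1\}$ such that
\begin{equation}\label{eq:feas}
\sum_k\mu_{ab}^k\le C_{ba}/D,\qquad
\mu_{ab}^k=0\ \text{ if }(a,b)\notin\mathcal L^k,\qquad
\sum_k s_n^k\le L_n/D .
\end{equation}
The reverse capacity appears because data travel against the requests. The \emph{net service} of $u$ is the vector $\bs S(u)$, linear in $u$, given by
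\[
S_n^k(u)\triangleq\sum_b\mu_{nb}^k-\sum_a\mu_{an}^k+r_ns_n^k .
\]

A policy selects an action $u(t)$ in each slot. If too few VIPs are present, only a part $u'(t)$ of it is carried out. This part belongs to
\[
\mathcal U\triangleq\{u':\ 0\preceq u'\preceq u\text{ for some action }u\}.
\]
VIPs leave the network only at sources and caches, and an allocation goes unused only for lack of VIPs \cite[Section~III-A]{VIP}. Thus, for $n\ne src(k)$,
\begin{align}
V_n^k(t+1)&=V_n^k(t)+A_n^k(t)-S_n^k(u'(t)),\label{eq:cons}\\
V_n^k(t+1)&\le\Big(\Big(V_n^k(t)-\sum_b\mu_{nb}^k(t)\Big)^+ +A_n^k(t)+\sum_a\mu_{an}^k(t)-r_ns_n^k(t)\Big)^+ .\label{eq:dyn}
\end{align}

Queue $(n,k)$ is \emph{stable} if, almost surely,
\begin{equation}\label{eq:stable}
\lim_{\xi\to\infty}\ \limsup_{t\to\infty}\ \frac1t\sum_{\tau=1}^t 1\{V_n^k(\tau)>\xi\}=0 .
\end{equation}
The \emph{stability region} $\Lambda$ is the closure of the set of arrival rates at which some policy makes every queue stable. We use nothing about $\Lambda$ beyond this definition.

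\section{Enhanced Throughput Optimal VIP Control}

In this section, we recall the bias and the algorithm of~\cite{EVIP}, and state the main theorem.

\subsection{Bias Function}

Fix parameters $z_n^k\in(0,\infty]$ and arbitrary weight functions $\eta_{nn'}^k(\bs v)\in[0,1]$. As in~\cite{EVIP}, the value $\infty$ is allowed, with $1/\infty=0$. The bias $\bs f(\bs v)$ and its associated margin $\bs\epsilon_z$ are
\begin{equation}\label{eq:bias}
f_n^k(\bs v)\triangleq\sum_{n'}\eta_{nn'}^k(\bs v)\frac{v_{n'}^k}{z_{n'}^k},
\qquad
(\bs\epsilon_z)_n^k\triangleq\frac{2C_{\max}L^k+Nr_{\max}}{z_n^k}.
\end{equation}

\subsection{Enhanced Forwarding and Caching Algorithm}

\begin{Alg}[Enhanced Forwarding and Caching \cite{EVIP}]\label{alg:1}
In state $\bs v=\bs V(t)$, form the weights $\bs w=\bs v+\bs f(\bs v)$.

\textbf{Forwarding}: On each link $(a,b)$, find an object $k$ that maximizes $w_a^k-w_b^k$ among those with $(a,b)\in\mathcal L^k$. If the maximum is positive, set $\mu_{ab}^k=C_{ba}/D$. All other allocations are zero.

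\textbf{Caching}: At each node $n$, maximize $\sum_kw_n^ks_n^k$ subject to the cache constraint in \eqref{eq:feas}.
\end{Alg}

Throughout, ties and the division of a short backlog among links may be resolved by any rule based on the history of $\bs V$ and on independent randomness.

\subsection{Throughput Optimality}

Following~\cite{EVIP}, let $\mu^{in}_{n,\max}\triangleq\sum_aC_{an}/D$ and $\mu^{out}_{n,\max}\triangleq\sum_bC_{nb}/D$. For $\bs m\succeq\bs0$, define
\[
B(\bs m)\triangleq\frac1{2N}\sum_n\Big((\mu^{out}_{n,\max})^2+\Big(\sum_km_n^k+\mu^{in}_{n,\max}+Kr_n\Big)^2+2\mu^{out}_{n,\max}Kr_n\Big).
\]

\begin{Thm}[Generalized Throughput Optimality {\cite[Theorem~1]{EVIP}}]\label{thm:1}
Let $\bs\epsilon\succeq\bs0$ satisfy $\bs\lambda+\bs\epsilon\in\operatorname{int}(\Lambda)$. Then there are $\bs\delta\succ\bs0$ with $\bs\lambda+\bs\epsilon+\bs\delta\in\Lambda$ and $\bs z\succ\bs0$ with $\bs\epsilon_z\preceq\bs\epsilon$. For every such $\bs z$ and every bias of the form \eqref{eq:bias}, Algorithm~\ref{alg:1} achieves
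\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{n,k}\E[V_n^k(\tau)]\le\frac{NB}{\beta_z},
\end{equation}
where $B\triangleq B(\bs A_{\max})$ and
\[
\beta_z\triangleq\sup\Big\{\min_{n,k}\,(\bs\epsilon'+\bs\delta'-\bs\epsilon_z)_n^k:\ \bs\epsilon'\succ\bs\epsilon_z,\ \bs\delta'\succ\bs0,\ \bs\lambda+\bs\epsilon'+\bs\delta'\in\Lambda\Big\}>0 .
\]
\end{Thm}

The proof is in Appendix~A. It shows that the bias costs at most $\bs\epsilon_z$ in service rate, as measured by the current counts. The number $\beta_z$ is the uniform slack left after this cost is paid. For $\bs z=\bs\infty$ there is no bias, and we recover \cite[Theorem~2]{VIP}.

\section{Enhanced VIP Congestion Control}\label{sec:cc}

We now allow an arbitrary arrival rate $\bs\lambda$. Nothing in this section is needed for Theorem~\ref{thm:1}.

\subsection{Transport Layer and Network Layer VIP Dynamics}

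New VIPs wait in a transport buffer of size $Q^k_{n,\max}$, from which an amount $\alpha_n^k(t)\in[0,\alpha^k_{n,\max}]$ is admitted in slot $t$. The buffer content obeys
\begin{equation}\label{eq:Q}
Q_n^k(t+1)=\min\big\{(Q_n^k(t)-\alpha_n^k(t))^++A_n^k(t),\ Q^k_{n,\max}\big\},
\end{equation}
and $\bs V(t)$ obeys \eqref{eq:cons} and \eqref{eq:dyn} with $\bs\alpha(t)$ in place of $\bs A(t)$.

\subsection{Enhanced Congestion Control Algorithm}

The utility of an admitted rate $\bs x$ is $g(\bs x)\triangleq\sum_{n,k}g_n^k(x_n^k)$, where each $g_n^k$ is nonnegative, nondecreasing, concave and continuous. The algorithm has a parameter $W>0$ and keeps virtual counts $\bs Y(t)$, with $\bs Y(1)=\bs0$.

\begin{Alg}[Enhanced Congestion Control, Forwarding and Caching \cite{EVIP,GNT}]\label{alg:2}
In slot $t$, do the following.

\textbf{Congestion Control}: For each $(n,k)$, set
\begin{align}
\alpha_n^k(t)&=\min\{Q_n^k(t),\alpha^k_{n,\max}\}\cdot1\{Y_n^k(t)>V_n^k(t)\},\label{eq:alpha}\\
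\gamma_n^k(t)&\in\arg\max\big\{Wg_n^k(\gamma)-2Y_n^k(t)\gamma:\ 0\le\gamma\le\alpha^k_{n,\max}\big\},\label{eq:gamma}\\
Y_n^k(t+1)&=(Y_n^k(t)-\alpha_n^k(t))^++\gamma_n^k(t).\label{eq:Y}
\end{align}

\textbf{Forwarding and Caching}: Apply Algorithm~\ref{alg:1}.
\end{Alg}

\subsection{Utility-Delay Tradeoff}

Put $\overline{\bs\alpha}(t)\triangleq\frac1t\sum_{\tau=1}^t\E[\bs\alpha(\tau)]$, $G_{\max}\triangleq g(\bs\alpha_{\max})$ and $\hat B\triangleq B(\bs\alpha_{\max})+\frac1N\sum_n(\sum_k\alpha^k_{n,\max})^2$. Let $\hat\beta_z$ be the value of $\beta_z$ for $\bs\lambda=\bs0$.

\begin{Thm}[Utility-Delay Tradeoff, cf.\ {\cite[Theorem~2]{EVIP}}]\label{thm:2}
Let $\bs\epsilon_z\preceq\bs\epsilon$ for some $\bs\epsilon\in\operatorname{int}(\Lambda)$. For every $\bs\lambda$ and $W>0$, Algorithm~\ref{alg:2} achieves
\begin{equation}\label{eq:backlog}
\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{n,k}\E[V_n^k(\tau)]\le\frac{2N\hat B+WG_{\max}}{2\hat\beta_z}.
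\end{equation}
Suppose also that $A^k_{n,\max}\le\min\{Q^k_{n,\max},\alpha^k_{n,\max}\}$ for all $n,k$. Then, for every $\bs x$ with $\bs0\preceq\bs x\preceq\bs\lambda$ and $\bs x+\bs\epsilon_z\in\Lambda$,
\begin{equation}\label{eq:utility}
\liminf_{t\to\infty}g(\overline{\bs\alpha}(t))\ge g(\bs x)-\frac{2N\hat B}{W}.
\end{equation}
\end{Thm}

The proof is in Appendix~B. With the best choice of $\bs x$, these are the bounds of \cite[Theorem~2]{EVIP}, subject to two amendments. First, \eqref{eq:gamma} is the rule analyzed in \cite[Appendix~B]{EVIP}, while the algorithm is printed there with $Y_n^k(t)$ in place of $2Y_n^k(t)$. The printed rule therefore satisfies \eqref{eq:backlog} and \eqref{eq:utility} with $2W$ in place of $W$. Second, we state the condition on $A^k_{n,\max}$, which is tacit in~\cite{EVIP}, where the comparison policy admits all the arrivals of a slot. Remark~\ref{rem:example} shows that neither amendment can simply be dropped.

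\section{Conclusion}

In this paper, we proved the generalized throughput optimality of the enhanced VIP algorithms from the definition of the stability region. A single inequality, obtained from VIP conservation with frozen weights, replaces both the characterization of the region and the randomized comparison policy. It also gives the utility-delay tradeoff in the amended form of Theorem~\ref{thm:2}.

\section*{Appendix A: Proof of Theorem~\ref{thm:1}}

We first bound the weighted service of the algorithm from below.

\begin{Lem}\label{lem:key}
If Algorithm~\ref{alg:1} takes action $u$ in state $\bs v$, then $\ip{\bs v}{\bs S(u)}\ge\ip{\bs v}{\bs x-\bs\epsilon_z}$ for every $\bs x\in\Lambda$.
\end{Lem}

\begin{IEEEproof}
Put $c\triangleq\ip{\bs v}{\bs S(u)+\bs\epsilon_z}$. We must show that $\ip{\bs v}{\bs x}\le c$. For any $\bs w$ and any $(\bs\mu,\bs s)$ supported on the permitted links,
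\begin{equation}\label{eq:parts}
\ip{\bs w}{\bs S(\bs\mu,\bs s)}=\sum_k\sum_{(a,b)\in\mathcal L^k}\mu_{ab}^k(w_a^k-w_b^k)+\sum_{n,k}r_ns_n^kw_n^k .
\end{equation}
For $\bs w=\bs v+\bs f(\bs v)\succeq\bs0$, the action $u$ maximizes \eqref{eq:parts} over $\mathcal U$, link by link and node by node. Hence every $u'\in\mathcal U$ satisfies
\begin{equation}\label{eq:loss}
\ip{\bs v}{\bs S(u')-\bs S(u)}\le\ip{\bs f(\bs v)}{\bs S(u-u')}
\le\sum_k(C_{\max}L^k+Nr_{\max})\sum_n\frac{v_n^k}{z_n^k}\le\ip{\bs v}{\bs\epsilon_z}.
\end{equation}
The middle step is \eqref{eq:parts} again: all biases of object $k$ lie in $[0,\sum_nv_n^k/z_n^k]$, and the link and cache entries of $u-u'$ are at most $C_{\max}$ and $1$ in absolute value. Thus $\ip{\bs v}{\bs S(u')}\le c$ on $\mathcal U$.

Now keep $\bs v$ fixed. Consider any policy that is stable for arrivals $\tilde{\bs A}(t)$ of rate $\bs x$, and let $\tilde{\bs V}(t)$ be its counts. Since $\bs v$ vanishes at the sources, \eqref{eq:cons} gives
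\[
\ip{\bs v}{\tilde{\bs V}(t+1)}\ge\sum_{\tau=1}^t\big(\ip{\bs v}{\tilde{\bs A}(\tau)}-c\big).
\]
If $\ip{\bs v}{\bs x}>c$, the right side tends to infinity almost surely, by the strong law of large numbers. Then, for each $\xi$, every sufficiently late slot has a queue above $\xi$, which contradicts \eqref{eq:stable} summed over the queues. So $\ip{\bs v}{\bs x}\le c$ for all stabilizable rates $\bs x$, and hence on their closure $\Lambda$.
\end{IEEEproof}

Next, we square the queue recursion.

\begin{Lem}\label{lem:square}
If \eqref{eq:dyn} holds and $\bs0\preceq\bs A(t)\preceq\bs m$, then
\[
\|\bs V(t+1)-\bs m\|^2-\|\bs V(t)-\bs m\|^2\le2NB(\bs m)+2\ip{\bs V(t)}{\bs A(t)-\bs S(u(t))}.
\]
\end{Lem}

\begin{IEEEproof}
Fix $n,k,t$, omit them from the notation, and write $V'=V_n^k(t+1)$. Let $i\triangleq\sum_a\mu_{an}^k$ and $y\triangleq\sum_b\mu_{nb}^k+r_ns_n^k+m-A\ge0$, so that $i-y=A-S-m$. By \eqref{eq:dyn} and $A\le m$, we have $-m\le V'-m\le(V-y)^++i$. This also holds at a source, where $V'=0$. Since $(V-y)^+\le V$,
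\[
(V'-m)^2\le m^2+(V-y)^2+2Vi+i^2=(V-m)^2+2V(A-S)+i^2+y^2 .
\]
By \eqref{eq:feas}, at node $n$ the nonnegative numbers $i$ sum over $k$ to at most $\mu^{out}_{n,\max}$, and the numbers $y$ to at most $\sum_km_n^k+\mu^{in}_{n,\max}+Kr_n$. Therefore $\sum_{n,k}(i^2+y^2)\le2NB(\bs m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
The vector $\bs\delta$ exists because $\bs\lambda+\bs\epsilon$ is interior, and we may take $z_n^k=(2C_{\max}L^k+Nr_{\max})/\epsilon_n^k\in(0,\infty]$. Whenever $\bs\epsilon_z\preceq\bs\epsilon$, the pair $(\bs\epsilon',\bs\delta')=(\bs\epsilon+\bs\delta/2,\bs\delta/2)$ shows that $\beta_z>0$.

Apply Lemma~\ref{lem:key} with $\bs x=\bs\lambda+\bs\epsilon'+\bs\delta'$, and take the supremum over the pairs that define $\beta_z$. This gives $\ip{\bs v}{\bs S(u)-\bs\lambda}\ge\beta_z|\bs v|$ in every state, and in particular $\beta_z<\infty$. Since $\bs A(\tau)$ is independent of $\bs V(\tau)$, Lemma~\ref{lem:square} with $\bs m=\bs A_{\max}$ yields
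\[
\E\|\bs V(\tau+1)-\bs m\|^2-\E\|\bs V(\tau)-\bs m\|^2\le2NB-2\beta_z\E|\bs V(\tau)| .
\]
All terms are finite because the arrivals are bounded. Summing over $\tau\le t$, we obtain
\[
\frac1t\sum_{\tau=1}^t\E|\bs V(\tau)|\le\frac{NB}{\beta_z}+\frac{\|\bs A_{\max}\|^2}{2\beta_zt},
\]
and \eqref{eq:main} follows.
\end{IEEEproof}

\begin{Rem}[The Constants]
The last step of \eqref{eq:loss} discards one term $C_{\max}L^k$. Both theorems therefore remain true with the smaller margin $(C_{\max}L^k+Nr_{\max})/z_n^k$ in place of $(\bs\epsilon_z)_n^k$. The shift by $\bs m$ in Lemma~\ref{lem:square} serves only to reach the constant $B$ of~\cite{EVIP} when $C_{ab}\ne C_{ba}$. Because VIPs use reverse capacities, their inflow is bounded by $\mu^{out}_{n,\max}$, and the usual unshifted calculation gives $B$ with $\mu^{in}_{n,\max}$ and $\mu^{out}_{n,\max}$ interchanged.
\end{Rem}

\section*{Appendix B: Proof of Theorem~\ref{thm:2}}

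We treat the two bounds together. For \eqref{eq:backlog}, let $\bs x=\bs0$ and $b=\hat\beta_z$, which is positive and finite as in Appendix~A. For \eqref{eq:utility}, let $\bs x$ be the given vector and $b=0$. In both cases, omitting the slot index,
\begin{align}
\ip{\bs V}{\bs S(u)}&\ge\ip{\bs V}{\bs x}+b|\bs V|,\label{eq:b1}\\
2\ip{\bs Y}{\bs\gamma-\bs x}&\le W\big(g(\bs\gamma)-g(\bs x)\big),\label{eq:b2}\\
\E\ip{\bs Y-\bs V}{\bs\alpha-\bs x}&\ge0 .\label{eq:b3}
\end{align}
Here \eqref{eq:b1} follows from Lemma~\ref{lem:key}, and \eqref{eq:b2} follows from \eqref{eq:gamma} because $\bs0\preceq\bs x\preceq\bs\alpha_{\max}$. Inequality \eqref{eq:b3} is immediate from \eqref{eq:alpha} if $\bs x=\bs0$, and is trivial in slot $1$. In the remaining case, \eqref{eq:Q}, \eqref{eq:alpha} and the condition on $A^k_{n,\max}$ give, in each coordinate,
\[
(Y(t)-V(t))\,\alpha(t)\ge(Y(t)-V(t))^+A(t-1).
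\]
The arrivals of slot $t-1$ cannot be admitted before slot $t$, so they are independent of $(\bs V(t),\bs Y(t))$. The right side thus has mean $\lambda\,\E(Y(t)-V(t))^+\ge x\,\E[Y(t)-V(t)]$, which proves \eqref{eq:b3}.

Let $\Phi(t)\triangleq\|\bs V(t)-\bs\alpha_{\max}\|^2+\|\bs Y(t)\|^2$. By \eqref{eq:Y}, each coordinate satisfies $Y(t+1)^2\le Y^2+\alpha^2+\gamma^2+2Y(\gamma-\alpha)$. Together with Lemma~\ref{lem:square}, applied to the inputs $\bs\alpha(t)$, and then \eqref{eq:b1} and \eqref{eq:b2}, this gives
\begin{align*}
\Phi(t+1)-\Phi(t)&\le2N\hat B+2\ip{\bs V}{\bs\alpha-\bs S(u)}+2\ip{\bs Y}{\bs\gamma-\bs\alpha}\\
&\le2N\hat B-2b|\bs V|+W\big(g(\bs\gamma)-g(\bs x)\big)-2\ip{\bs Y-\bs V}{\bs\alpha-\bs x}.
\end{align*}
Take expectations, use \eqref{eq:b3}, and average over the first $t$ slots. With $\overline{\bs\gamma}(t)\triangleq\frac1t\sum_{\tau=1}^t\E[\bs\gamma(\tau)]$, Jensen's inequality yields
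\begin{equation}\label{eq:sum}
\frac{\E\Phi(t+1)-\Phi(1)}t+\frac{2b}t\sum_{\tau=1}^t\E|\bs V(\tau)|\le2N\hat B+W\big(g(\overline{\bs\gamma}(t))-g(\bs x)\big)\le2N\hat B+WG_{\max}.
\end{equation}
For $b=\hat\beta_z$, this proves \eqref{eq:backlog}.

For $b=0$, \eqref{eq:sum} proves \eqref{eq:utility} with $\overline{\bs\gamma}$ in place of $\overline{\bs\alpha}$. It also shows that $\E\|\bs Y(t+1)\|^2=O(t)$. Summing \eqref{eq:Y}, we get $\overline{\bs\gamma}(t)-\overline{\bs\alpha}(t)\preceq\E[\bs Y(t+1)]/t\to\bs0$. Each $g_n^k$ is nondecreasing and uniformly continuous on $[0,\alpha^k_{n,\max}]$, so $g(\overline{\bs\alpha}(t))\ge g(\overline{\bs\gamma}(t))-o(1)$. This proves \eqref{eq:utility}. \hfill$\blacksquare$

\begin{Rem}[The Two Amendments]\label{rem:example}
Take two nodes, one object, $C_{12}/D=C_{21}/D=2$, no caches and $\bs z=\bs\infty$. The source has no arrivals and zero utility. At the other node, let $A(t)=\alpha_{\max}=Q_{\max}=3$ and $g(x)=x$. Then $\hat\beta_z=2$, and the right side of \eqref{eq:backlog} is $3W/4+O(1)$ as $W\to\infty$.

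Suppose that \eqref{eq:gamma} is used without its factor $2$. In a slot $t\ge2$ with $Y<W$ we have $\gamma=3$. Hence $Y$ does not fall, and either $Y$ rises by $3$, or $V<Y$ and $V$ rises by at least $1$. So $Y$ reaches $W$, and it stays at least $W-3$ afterwards. From then on, $V$ rises by at least $1$ whenever $V<W-3$, and it never falls by more than $2$. Eventually $V\ge W-5$ in every slot, which violates \eqref{eq:backlog} for large $W$. If instead $Q_{\max}=0$, then nothing is admitted under either rule, and \eqref{eq:utility} fails for large $W$.
\end{Rem}

\end{document}
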